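# Accuracy versus Stability for Low-Rank Projections onto the Positive Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurate a low-rank approximation of the Positive Semidefinite (PSD) projection can be if it must also be Lipschitz continuous. The randomized algorithms of Jones and Anderson return matrices of rank at most $k+l$, with expected Frobenius error within a factor $\sqrt{2(1+k/(l-1))}$ of a rank-$k$ truncation error. We consider all methods with this output rank on $n\times n$ inputs, where $n\ge 2(k+l+1)$, with no limit on computational cost. Stability is measured by the Frobenius Lipschitz constant for a fixed random seed, averaged over seeds. We find a threshold at
$$\gamma=\sqrt{1+k/(l+1)}.$$
A shifted projection has error factor and Lipschitz constant both equal to $\gamma$, and no method with a finite error factor has a smaller Lipschitz constant. For an error factor $1\le C<\gamma$, every deterministic method is discontinuous, and every randomized method has Lipschitz constant $\Omega\big(\gamma+\sqrt{n/(l+1)}\,(1/C-1/\gamma)\big)$. We match this bound up to an absolute constant when $C$ exceeds an absolute constant. For fixed $k,l$ and any $C>1$, we match its order $\sqrt n$.

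## 1 Introduction

Projection onto the PSD cone is the basic step of many first-order methods for semidefinite programming, and it is the usual way to repair an indefinite covariance estimate. It has two useful properties: it returns the nearest PSD matrix, and it is non-expansive in the Frobenius norm. The second property underlies convergence proofs and perturbation bounds [2].

A full eigen-decomposition is expensive, so Jones and Anderson [1] propose a randomized substitute of rank at most $k+l$, where $k$ is a target rank and $l$ is an oversampling parameter. Building on [3], they bound its expected Frobenius error by $\sqrt{2(1+k/(l-1))}$ times a rank-$k$ truncation error [1, Cor. 1 and Prop. 2]. They also give Lipschitz bounds for the exact projection [1, Prop. 1]. We ask how far their error factor can be lowered by a method that keeps a Lipschitz bound of its own.

If stability is ignored, truncating the eigen-decomposition gives the factor 1, and fast methods come close to this on PSD inputs [4]. Truncation, however, jumps when eigenvalues cross. We show that the conflict between accuracy and stability begins exactly at $\gamma=\sqrt{1+k/(l+1)}$.

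Let $\mathcal L(C)$ be the least expected Frobenius Lipschitz constant of a method with output rank at most $k+l$ and error factor $C$. For $n\ge2(k+l+1)$ we prove
$$\mathcal L(C)=\gamma\quad(C\ge\gamma),\qquad\quad \mathcal L(C)\ge\max\Big\{\gamma,\ \frac1{400}\sqrt{\frac n{l+1}}\Big(\frac1C-\frac1\gamma\Big)\Big\}\quad(1\le C<\gamma).$$
The lower bound is sharp up to an absolute constant once $C$ exceeds an absolute constant. For fixed $k,l$ and every $1<C<\gamma$, the true order is $\sqrt n$. Thus the factor in [1] can be lowered to $\gamma$ with dimension-free stability, and no further.

The $\sqrt n$ term also bounds the spectral-norm Lipschitz constant from below. For the exact projection, the factor $\sqrt n$ in [1, Prop. 1] can be replaced by $O(\log n)$ [5]. For low-rank methods with error factor below $\gamma$, it cannot be avoided.

Our notion of stability lets the perturbation depend on the seed, as it may when an iterative solver reuses one sketch. We make no claim about pairs of inputs fixed before the seed is drawn, the setting of [6]. Our constructions use exact eigenvalue information and are not proposed as $O(kn^2)$ algorithms. The lower bounds hold at any computational cost.

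The closest earlier construction we know is that of Balan and Zou [7]. They retract onto PSD matrices of rank at most one, with a dimension-free Lipschitz constant, by subtracting the second eigenvalue from the first. On PSD inputs this is the case $k=1$, $l=0$ of our shifted projection. Soft and firm thresholding are standard [8, 9]. Topological lower bounds for continuous approximation go back at least to [10], and Liu and Barber [11] show that continuous thresholding operators are suboptimal for iterative thresholding. Our Lemma 1 belongs to that tradition. The constant $\gamma$ also appears in upper bounds for column subset selection [12].

A topological argument produces a bad input that depends on the seed, so it does not bound the expected error of a randomized method. For that we use the principle of Gromov and Milman [13] that concentration of measure forces stable maps to be nearly symmetric. We know of no earlier determination of the optimal constant $\gamma$ for general $k,l$, or of the trade-off for randomized methods.

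## 2 Notation

We write $\mathbb S_n$ for the real symmetric matrices and $\mathbb S_n^+$ for the PSD cone. As in [1], $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. The Euclidean length of a vector is $|v|$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $X_+$ is the PSD projection of $X$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Throughout, $k\ge1$ and $l\ge0$ are integers, and
$$s=l+1,\qquad N=k+l+1\le n,\qquad \gamma=\sqrt{N/s}.$$
For $X\in\mathbb S_n$ let $x_i=\max\{\lambda_i(X),0\}$, and define
$$t(X)=\Big(\sum_{i>k}x_i^2\Big)^{1/2},\qquad \theta_j(X)=\frac1j\sum_{i=N-j+1}^Nx_i\quad(1\le j\le N).$$
Thus $t(X)$ is the error of the best rank-$k$ approximation of $X_+$. The averages $\theta_j$ are nondecreasing in $j$, and
$$x_N\le\theta_j(X)\le x_{N-j+1},\qquad \sqrt s\,\theta_s(X)\le t(X).\tag{1}$$
The Hoffman–Wielandt and Weyl inequalities give
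$$|t(X)-t(Y)|\le\|X-Y\|_2,\qquad|\theta_j(X)-\theta_j(Y)|\le\min\{j^{-1/2}\|X-Y\|_2,\ \|X-Y\|_\infty\}.\tag{2}$$
We also use the standard fact that $\|f(X)-f(Y)\|_2\le K\|X-Y\|_2$ for every $K$-Lipschitz scalar function $f$.

## 3 Stable Low-Rank Projection onto the PSD Cone

A *method* is a possibly random map $R:\mathbb S_n\to\mathbb S_n$, jointly Borel in its input and seed, whose outputs have rank at most $k+l$. It has *error factor* $C$ if
$$\mathbb E\|X_+-R(X)\|_2\le C\,t(X)\qquad\text{for all }X\in\mathbb S_n.\tag{3}$$
For a fixed seed and $p\in\{2,\infty\}$, put
$$\operatorname{Lip}_p(R)=\sup_{X\ne Y}\frac{\|R(X)-R(Y)\|_p}{\|X-Y\|_p}.$$
Then $\mathcal L(C)$ is the infimum of $\mathbb E\operatorname{Lip}_2(R)$ over methods with error factor $C$. All our constructions return PSD matrices, but the lower bounds do not assume this.

The quantity $t(X)$ is at most each of the two truncation errors used in [1]. Our lower bounds use (3) only for PSD inputs of rank at most $N$, where $t(X)$ equals the truncation error in [1, Cor. 1]. They therefore apply to that form of guarantee. For continuous methods and $n>N$, they also apply to the shifted guarantee of [1, Prop. 2]: use it at $X-\alpha I$, let $\alpha\downarrow0$, and apply Fatou's lemma.

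### 3.1 A Shifted PSD Projection

We first shift the matrix down by an average of the eigenvalues just beyond the target rank. By (1), the output has rank less than $N$.

> **Algorithm 1: Shifted PSD projection**
>
> **Input:** $X\in\mathbb S_n$, target rank $k$, oversampling parameter $l$.
>
> 1. Set $\theta=(x_{k+1}+\dots+x_{k+l+1})/(l+1)$.
> 2. Return $T(X)=(X-\theta I)_+$.

**Proposition 1.** *The map $T$ has error factor $\gamma$. Moreover, $\operatorname{Lip}_2(T)\le\gamma$ and $\operatorname{Lip}_\infty(T)\le\sqrt{8(k+l)}$.*

*Proof.* By (1),
$$\|X_+-T(X)\|_2^2=\sum_i\min\{x_i,\theta\}^2\le k\theta^2+t(X)^2\le\gamma^2t(X)^2.$$

For the Frobenius Lipschitz bound we may assume $X,Y\succeq0$, since $T(X)=T(X_+)$. Let $x,y,a,b$ be the ordered eigenvalue vectors of $X,Y,T(X),T(Y)$. Put $d=x-y$, and let $\bar d$ be the mean of $d_{k+1},\dots,d_N$. Using $(d_i-\bar d)^2\le(1+k/s)d_i^2+(1+s/k)\bar d^2$ for $i\le k$, we get
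$$|a-b|^2\le\sum_{i\le N}(d_i-\bar d)^2\le\gamma^2\sum_{i\le k}d_i^2+\sum_{k<i\le N}d_i^2+k\bar d^2\le\gamma^2|x-y|^2.$$

Let $P_i$ and $Q_i$ project onto the first $i$ eigenvectors of $X$ and $Y$, and set $x_{n+1}=y_{n+1}=0$. Summation by parts gives
$$\|X-Y\|_2^2=|x-y|^2+2\sum_{i,j}(x_i-x_{i+1})(y_j-y_{j+1})\big(\min\{i,j\}-\operatorname{Tr}P_iQ_j\big).$$
Every factor in the double sum is nonnegative. The same identity holds for $T(X),T(Y)$ with the same projectors, and their eigenvalue gaps are no larger. Hence $\operatorname{Lip}_2(T)\le\gamma$.

For arbitrary $X,Y\in\mathbb S_n$, put $A=X-\theta_s(X)I$, $B=Y-\theta_s(Y)I$ and $D=A_+-B_+$. Projection onto a closed convex set is firmly non-expansive, and $D$ has rank at most $2(k+l)$. Therefore
$$\|D\|_2^2\le\operatorname{Tr}D(A-B)\le\sqrt{2(k+l)}\,\|D\|_2\|A-B\|_\infty.$$
By (2), $\|A-B\|_\infty\le2\|X-Y\|_\infty$, which gives the spectral bound. ∎

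Both occurrences of $\gamma$ are optimal, because a continuous low-rank map must miss some input completely.

**Lemma 1.** *Let $R$ be a continuous deterministic method. There is a nonzero $X\in\mathbb S_n^+$ of rank at most $N$ with $R(X)X=0$.*

*Proof.* Let $\mathcal D$ be the compact convex set of trace-one PSD matrices with range in a fixed $N$-dimensional subspace. For $X\in\mathcal D$ put
$$F(X)=\{Y\in\mathcal D:R(X)Y=0\}.$$
This set is convex. It is nonempty because $R(X)$ has rank less than $N$. The graph of $F$ is closed because $R$ is continuous. Kakutani's fixed point theorem gives $X\in F(X)$. ∎

**Theorem 1.** *A continuous deterministic method has error factor at least $\gamma$. Every method with a finite error factor satisfies $\operatorname{Lip}_2(R)\ge\gamma$ almost surely. Consequently $\mathcal L(C)=\gamma$ for all $C\ge\gamma$.*

*Proof.* The matrix $X$ of Lemma 1 has rank at most $N$, so $t(X)^2\le(s/N)\|X\|_2^2$. Since $R(X)X=0$,
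$$\|X-R(X)\|_2\ge\|X\|_2\ge\gamma\,t(X).$$
As $X\neq0$, this proves the first claim.

Now let $R$ have a finite error factor. By (3), it almost surely fixes a countable dense set of PSD matrices of rank at most $k$. Take such a seed with $\operatorname{Lip}_2(R)<\infty$. Then $R$ fixes every PSD matrix of rank at most $k$.

Take $X$ from Lemma 1, let $X_k$ be a rank-$k$ truncation of it, and put $Y=(\|X\|_2^2/\|X_k\|_2^2)X_k$. Then $R(Y)=Y$ and $R(X)Y=0$. Also $\operatorname{Tr}XY=\|X\|_2^2$, so
$$\|X-Y\|_2^2=\|Y\|_2^2-\|X\|_2^2=\|Y\|_2^2\,\frac{t(X)^2}{\|X\|_2^2}\le\frac{\|Y\|_2^2}{\gamma^2}\le\frac{\|R(X)-R(Y)\|_2^2}{\gamma^2}.$$
Since $R(X)\ne R(Y)$, this proves the second claim. Proposition 1 gives the last. ∎

### 3.2 A Lower Bound for Randomized PSD Projections

A randomized method can beat the error factor $\gamma$ by breaking ties between eigenvalues at random. We now show that doing so has a cost that grows with $n$. The argument needs only the sensitivity at a single input,
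$$\kappa(R,X)=\sup_{Y\ne X}\frac{\|R(Y)-R(X)\|_\infty}{\|Y-X\|_2}.$$
This quantity is universally measurable and is at most both $\operatorname{Lip}_2(R)$ and $\operatorname{Lip}_\infty(R)$. It can be finite even when $R$ is discontinuous elsewhere.

**Proposition 2.** *Let $n\ge2N$, $1\le m\le N$ and $H\ge1$, and let $R$ be a deterministic method. Let*
$$X=HI_{N-m}\oplus P,$$
*where $P$ is a uniformly random orthogonal projector of rank $m$ in dimension $d=n-N+m$. Put $\mathcal E=\mathbb E\|X-R(X)\|_2$ and $\bar\kappa=(\mathbb E\,\kappa(R,X)^2)^{1/2}$. Then*
$$\frac{\mathcal E}{\sqrt m}+\frac{9\mathcal E}H\ \ge\ 1-32(2\bar\kappa+1)\sqrt{\frac mn}.\tag{4}$$

*Proof.* Let $U$ be Haar distributed on $SO(d)$. Let $v_1,\dots,v_m$ be its first $m$ columns, placed in the last $d$ coordinates of $\mathbb R^n$, and take $P$ to be the projector onto their span. Given $P$, each $v_i$ is uniform on the unit sphere of its range.

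Define
$$\phi(x)=\frac{x}{1+\mathrm ix},\qquad F=\phi(R(X)),\qquad h(U)=|Fv_1|,\qquad\mu=\mathbb Eh.$$
We have $\|F\|_\infty\le1$. For symmetric $A,B$,
$$\phi(A)-\phi(B)=(I+\mathrm iA)^{-1}(A-B)(I+\mathrm iB)^{-1},$$
so $\phi$ is non-expansive in the spectral norm. If $P'$ corresponds to $U'$, then $\|P-P'\|_2\le2\|U-U'\|_2$. Hence
$$|h(U)-h(U')|\le(2\kappa(R,X)+1)\|U-U'\|_2.\tag{5}$$

**Step 1: if $\mu$ is small, the error is large.** The inequality $|1-x|+\sqrt2|\phi(x)|\ge1$ holds for real $x$, as one checks separately for $|x|\le1$ and $|x|\ge1$. Minkowski's inequality in an eigenbasis of $R(X)$ then gives
$$|(I-R(X))v_i|\ge1-\sqrt2|Fv_i|.$$
Since $Xv_i=v_i$, we have $\|X-R(X)\|_2\ge m^{-1/2}\sum_i|(I-R(X))v_i|$. Therefore
$$\mathcal E\ge\sqrt m\,(1-\sqrt2\mu).\tag{6}$$

**Step 2: one direction is nearly discarded.** Let $\zeta(P)$ be the minimum of $|Fz|$ over unit vectors $z$ in the range of $P$.

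The matrix $X$ has rank $N$, so its range contains a unit vector $y$ with $R(X)y=0$. Write $y=y_1+y_2$ according to the two blocks. Then
$$H|y_1|\le|Xy|\le\|X-R(X)\|_2.$$
Some unit vector in the range of $P$ lies within $2|y_1|$ of $y$. As $Fy=0$, it follows that
$$\mathbb E\zeta\le2\mathcal E/H.\tag{7}$$

**Step 3: this direction affects a set of measure at least $e^{-4m}$.** Put $g(P)=\mathbb E[h\mid P]$ and $\mathcal A=\{h\le g/2+3\zeta/2\}$. We claim that
$$\Pr[\mathcal A\mid P]\ge e^{-4m}.\tag{8}$$
For $m=1$ this is clear, since $h=\zeta$.

For $m\ge2$, fix $P$ and a minimizer $z$. Write $v_1=az+bw$, where $b\ge0$ and $w$ is a unit vector in the range of $P$ orthogonal to $z$. The variables $b$ and $w$ are independent, and
$$\big|h-b|Fw|\big|\le\zeta,\qquad \mathbb Eb\ge\mathbb Eb^2=1-1/m\ge1/2.$$
Thus $\mathbb E[|Fw|\mid P]\le2(g+\zeta)$. By Markov's inequality, $|Fw|\le4(g+\zeta)$ with conditional probability at least $1/2$.

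The unit sphere in dimension $m$ has a $1/8$-net of size at most $17^m$. So $b\le1/8$ with probability at least $17^{-m}$. The two events together imply $\mathcal A$, which proves (8).

**Step 4: such a set is close to a typical point.** Let $\nu$ have density $\mathbf 1_{\mathcal A}/\Pr[\mathcal A\mid P]$ with respect to Haar measure. The law of $P$ is unchanged under $\nu$, so
$$\mathbb E_\nu h\le\tfrac12\mu+\tfrac32\mathbb E\zeta.$$
By (8), the relative entropy of $\nu$ is at most $4m$. Also $d-2\ge n/2-1\ge n/4$. Lemma 2 in the Appendix therefore couples $U$ with $U'\sim\nu$ so that
$$\mathbb E\|U-U'\|_2^2\le128m/n.$$
By (5) and the Cauchy–Schwarz inequality,
$$\tfrac12\mu-\tfrac32\mathbb E\zeta\le(2\bar\kappa+1)\sqrt{128m/n}.$$
Combining this with (6) and (7), and using $6\sqrt2<9$, gives (4). ∎

The $N-m$ large eigenvalues force the method to make its choice within a cluster of size $m$. We now choose that size.

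**Theorem 2.** *Let $n\ge2N$, and let $R$ be a method with error factor $1\le C<\gamma$. Each of*
$$\mathbb E\operatorname{Lip}_2(R),\qquad\mathbb E\operatorname{Lip}_\infty(R),\qquad\sup_{X\succeq0}\big(\mathbb E\,\kappa(R,X)^2\big)^{1/2}$$
*is at least*
$$\frac1{400}\sqrt{\frac n{l+1}}\,\Big(\frac1C-\frac1\gamma\Big).$$

*Proof.* Let $L$ be any one of the three quantities. Almost surely $R$ fixes both $0$ and a given rank-one projector, so $L\ge1$.

Take $s\le m\le N$. The inputs in Proposition 2 then have $t(X)=\sqrt s$. Average (4) over the seed. By Fubini's theorem and Jensen's inequality, the means of $\mathcal E$ and $\bar\kappa$ are at most $C\sqrt s$ and $L$. Letting $H\to\infty$ gives
$$C\sqrt{s/m}\ge1-96L\sqrt{m/n}.$$
With $y=C\sqrt{s/m}$, this reads
$$96L\ge\frac{y(1-y)}C\sqrt{\frac ns}.$$

If $C\ge\gamma/2$, take $m=N$. Then $y=C/\gamma$, and $y(1-y)/C\ge\frac12(1/C-1/\gamma)$.

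If $C<\gamma/2$, take $m=\lceil4C^2s\rceil$, which lies in $[s,N]$. Then $5^{-1/2}\le y\le1/2$, so $y(1-y)\ge0.24$. Both cases give the claim. ∎

### 3.3 Randomized PSD Projections Attaining the Bound

To match Theorem 2, we perturb the input at random and then apply firm thresholding [9]. For a slope $K\ge2$ and a threshold $\tau\ge0$, let
$$f_\tau(x)=\max\{0,\min\{x,K(x-\tau)\}\}.\tag{9}$$
The properties of this function that we need are in Lemma 3.

In the first construction, a large cluster of eigenvalues at the threshold has a few random directions pushed down. The threshold can then be lowered, and the rest of the cluster survives. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[1,2]$ and vanishes outside $(1/4,3)$.

> **Algorithm 2: Randomized firm PSD projection**
>
> **Input:** $X\in\mathbb S_n$, parameters $k,l$, and an integer $m\in[s,N]$.
>
> **Seed:** a standard Gaussian $G\in\mathbb R^{n\times2N}$, whose first $j$ columns form $G_j$.
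>
> 1. Replace $X$ by $X_+$ and set $t=t(X)$. If $t=0$, return $X$.
> 2. Set $\theta=\theta_s(X)$, $\rho=\theta_m(X)$ and $J=\min\{N,\ m+16t^2/\theta^2\}$.
> 3. Set $\Psi=\psi(X/\rho)$, $\omega=\|\Psi\|_2+\sqrt J$ and $Y_j=\Psi G_j/\omega$.
> 4. Set $\Pi_j=I-(I+Y_jY_j^\top)^{-1}$ and $\Pi=J^{-1}\int_J^{2J}\Pi_{\lceil u\rceil}\,du$.
> 5. Set $Z=X-36\,\theta\,\Pi$ and $\tau=\min\{\theta,\theta_m(Z)\}$.
> 6. Return $f_\tau(Z)$, with slope $K=2$.

**Proposition 3.** *Let $n\ge2N$. Algorithm 2 is a method with error factor $c_1\sqrt{m/s}$, where $c_1\ge1$ is an absolute constant. It satisfies*
$$\mathbb E\operatorname{Lip}_2(R)\lesssim\gamma+\sqrt{n/m}.$$

*Proof.* Since $X\mapsto X_+$ is non-expansive, we may assume $X\succeq0$. Suppose $t>0$.

**Part One: rank.** The matrices $\Pi_j$ increase with $j$ in the PSD order and lie between $0$ and $I$. Thus $0\preceq\Pi\preceq I$, and $p:=\operatorname{rank}\Pi\le\lceil2J\rceil\le3J$. Weyl's inequalities give
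$$x_{i+p}\le\lambda_i(Z)\le x_i,\tag{10}$$
where the left inequality holds for $i+p\le n$. By (1), $\lambda_N(Z)\le\tau$, so the output has rank less than $N$.

We will use three counts:
$$M_0=\#\{i\le N:x_i\le2\theta\},\quad M=\#\{i\le N:\lambda_i(Z)\le2\tau\},\quad M'=\#\{i\le k:\lambda_i(Z)<2\tau\}.$$
If $i\le N-m$ is counted by $M_0$, then $\rho\le x_i\le2\rho$, and so $\psi(x_i/\rho)=1$. Hence $M_0\le m+\|\Psi\|_2^2$. By (10) and $m\le J$,
$$M'\le M\le N,\qquad M\le M_0+3J\le4\omega^2.\tag{11}$$

**Part Two: error.** We have $\|X-Z_+\|_2\le\|X-Z\|_2$ and $t(Z)\le t$. Lemma 3(a) gives
$$\|X-R(X)\|_2\le36\,\theta\sqrt{3J}+t+\theta\sqrt{M'}.\tag{12}$$
By (1), $J\theta^2\le17(m/s)t^2$. It therefore suffices to prove $\mathbb EM'\lesssim J$.

Put $w=\|\Psi\|_2$. If $J=N$, or $M_0<m$, or $w<10\sqrt J$, the bound follows from (11). Assume that none of these holds. In particular $M_0\ge m$, which implies $\rho\le2\theta$.

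Let $j=\lceil J\rceil$. Then $w\ge4(1+\sqrt j)$. By Lemma 4, $\sigma_{\min}(\Psi G_j)\ge w/2$ except with probability $e^{-w^2/32}$. Since $\omega\le1.1w$, the exceptional event contributes at most $5w^2e^{-w^2/32}\lesssim1$ to $\mathbb EM'$.

Outside that event, $\sigma_{\min}(Y_j)\ge1/2.2$. So the range $\mathcal V$ of $Y_j$ has dimension $j$, and every unit $v\in\mathcal V$ satisfies
$$v^\top\Pi v\ge v^\top\Pi_jv\ge1/6.$$
As $\mathcal V$ lies in the range of $\Psi$, also $v^\top Xv\le3\rho\le6\theta$. Hence $v^\top Zv\le0$.

Let $\mathcal V_0$ be the spectral subspace of $X$ for $[0,\rho/4]$. It is orthogonal to $\mathcal V$, invariant under $X$ and annihilated by $\Pi$. Its codimension is at most $k+16t^2/\theta^2$. The Rayleigh quotient of $Z$ is therefore at most $\rho/4$ on $\mathcal V\oplus\mathcal V_0$, a space of codimension at most
$$k+16t^2/\theta^2-j\le N-m.$$
Thus $\lambda_{N-m+1}(Z)\le\rho/4$, and $\tau\le\theta/2$. By (10), $\lambda_i(Z)\ge x_k\ge\theta\ge2\tau$ for $i\le k-p$. So $M'\le3J$, as required.

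**Part Three: stability.** Fix $G$, and put $\Gamma=\|G\|_\infty+\sqrt n$. The set $\{X\succeq0:t(X)>0\}$ is convex and dense in $\mathbb S_n^+$. By (12), $R$ is continuous at points where $t=0$. It thus suffices to bound the speed of $R(X)$ along a segment in this set with $\|\dot X\|_2=1$.

All quantities in the algorithm are Lipschitz along such a segment. Dots denote their derivatives, which exist almost everywhere. Define
$$\beta=\frac1{\sqrt s}+\frac\Gamma{\omega\sqrt m}.$$
By (1) and (2),
$$|\dot\theta|\le s^{-1/2},\qquad|\dot\rho|\le m^{-1/2},\qquad\theta|\dot J|/J\le4s^{-1/2}.$$
Split $\dot\Psi=E_1+E_2$ into the contributions of $\dot X$ and $\dot\rho$. Since $\rho\ge\theta$,
$$\theta\|E_1\|_2\lesssim1,\qquad\theta\|E_2\|_\infty\lesssim m^{-1/2}.$$
It follows that $\theta\|\dot\Psi\|_2\lesssim\sqrt{n/m}$, and hence $\theta|\dot\omega|/\omega\lesssim\beta$.

The derivative of $Y\mapsto I-(I+YY^\top)^{-1}$ in direction $E$ is
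$$S(EY^\top+YE^\top)S,\qquad S=(I+YY^\top)^{-1}.$$
Since $\|SY\|_\infty\le1/2$, its norm is at most that of $E$, in both the Frobenius and spectral norms. Its rank is at most twice the number of columns of $Y$. In direction $E=Y$, which accounts for changes in $\log\omega$, its spectral norm is at most $1/2$.

With the $\Pi_j$ held fixed, the derivative of $\Pi$ with respect to $\log J$ is $2\Pi_{\lceil2J\rceil}-\Pi_{\lceil J\rceil}-\Pi$. This has spectral norm at most 2 and rank at most $3J$.

Now write $\dot Z=\dot X+A+B$, where $A$ comes from $E_1$ and $B$ comes from the four scalars $\theta,\rho,\omega,J$. Each contribution to $B$ is an average of matrices of rank $\lesssim J$ and spectral norm $\lesssim\beta$. Therefore
$$\|A\|_2\lesssim\Gamma/\omega,\qquad\|B\|_\infty\lesssim\beta,\qquad\|B\|_2\lesssim\sqrt J\,\beta.$$
Using both bounds on $\theta_m$ in (2),
$$|\dot\tau|\le|\dot\theta|+\frac{1+\|A\|_2}{\sqrt m}+\|B\|_\infty\lesssim\beta.$$

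Apply Lemma 3(b) to the current point and a nearby one. By continuity of eigenvalues, the count in that lemma is at most $M$. So the speed of $R(X)$ is at most
$$2\|\dot Z\|_2+2\sqrt M\,|\dot\tau|\ \lesssim\ 1+\Gamma/\omega+(\sqrt J+\sqrt M)\,\beta.$$
By (11), $\sqrt J+\sqrt M\lesssim\min\{\sqrt N,\omega\}$. Also $\omega\ge\sqrt m$. The speed is therefore $\lesssim\gamma+\Gamma/\sqrt m$. Finally, $\mathbb E\Gamma\le2\sqrt n+\sqrt{2N}\le3\sqrt n$. ∎

This construction loses the constant $c_1$ in accuracy. A second one reaches every error factor above 1, but we do not optimize its dependence on $k$.

**Proposition 4.** *For every $k\ge1$ and $C>1$, there is a method with error factor $C$ and $\mathbb E\operatorname{Lip}_2(R)\le c(k,C)\sqrt n$.*

*Proof.* Fix $0<\eta\le\varepsilon\le1/2$. The seed consists of a number $a$ uniform on $[\varepsilon,2\varepsilon]$ and an independent standard Gaussian element $W$ of the Euclidean space $(\mathbb S_n,\|\cdot\|_2)$. Let $\chi$ rise smoothly from 0 to 1 on $[a,a+\eta]$ and be constant on either side, with $|\chi'|\le2/\eta$. Let $\mathcal B$ be the projection onto the Frobenius unit ball.

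Replace $X$ by $X_+$, and return it if $t=t(X)=0$. Otherwise set
$$\Psi=\chi(X/t),\qquad Z=X+\varepsilon t\,\mathcal B(\eta\Psi W\Psi),\qquad\tau=\max\{\lambda_{k+1}(Z),0\},$$
and return $f_\tau(Z)$ with slope $K=\eta^{-2}$. The output has rank at most $k$.

**Error.** We have $\tau\le x_{k+1}+\varepsilon t\le2t$. Lemma 3(a) gives
$$\|X-R(X)\|_2\le(1+2\varepsilon)t+\sqrt k\,\tau\,\mathbf 1\{\lambda_k(Z)<\tau/(1-\eta^2)\}.\tag{13}$$
If $x_{k+1}\le3\varepsilon t$, the last term is at most $4\varepsilon\sqrt k\,t$.

Suppose instead that $x_{k+1}>3\varepsilon t$. At most $D=k+\varepsilon^{-2}$ eigenvalues of $X/t$ are at least $\varepsilon$. Except with probability $D\eta/\varepsilon$, none lies in $(a,a+\eta)$. In that case $\Psi$ is a spectral projector of rank between $k+1$ and $D$. Let $X_1$ and $W_1$ be the compressions of $X$ and $W$ to its range. Given $a$, the matrix $W_1$ is standard Gaussian.

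Except with further probability $D\eta$, we have $\eta\|W_1\|_2\le1$. Then the top $k+1$ eigenvalues of $Z$ are those of $X_1+\varepsilon\eta tW_1$, since these exceed $2\varepsilon t$ and those of the other block do not. By Lemma 5 and Markov's inequality,
$$\lambda_k(Z)-\lambda_{k+1}(Z)\ge3\eta^2t$$
except with further probability $3D^2\eta/\varepsilon$. This gap makes the indicator in (13) vanish.

The error factor is therefore at most
$$1+2\varepsilon+4\varepsilon\sqrt k+10\sqrt k\,D^2\eta/\varepsilon.$$
Choose $\varepsilon$ and then $\eta$, depending only on $k$ and $C$, to make this at most $C$.

**Stability.** By (13), $R$ is continuous where $t=0$, so we may again work along unit-speed segments with $t>0$. There $|\dot t|\le1$ and $t\|\dot\Psi\|_2\le(2/\eta)(1+3\varepsilon\sqrt D)$. Since $\mathcal B$ is non-expansive,
$$\|\dot Z\|_2\le c'(k,C)(1+\|W\|_\infty).$$
By Lemma 3(b), the map from $Z$ to the output is $(1+\sqrt k)\eta^{-2}$-Lipschitz. The claim follows from $\mathbb E\|W\|_\infty\le2\sqrt n$. ∎

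**Theorem 3.** *There is an absolute constant $C_0$ such that, for all $k\ge1$, $l\ge0$, $n\ge2(k+l+1)$ and $C\ge C_0$,*
$$\mathcal L(C)\asymp\gamma+\sqrt{\frac n{l+1}}\ \max\Big\{0,\ \frac1C-\frac1\gamma\Big\}.$$
*For fixed $k,l$ and any fixed $1<C<\gamma$, we have $\mathcal L(C)=\Theta(\sqrt n)$ as $n\to\infty$.*

*Proof.* The lower bounds follow from Theorems 1 and 2. Proposition 4 completes the second statement, and Theorem 1 covers $C\ge\gamma$.

Let $C_0=2c_1$ and suppose $C_0\le C<\gamma$. Take $m=\lfloor sC^2/C_0^2\rfloor$. Then $s\le m\le N$ and $m\asymp sC^2$, and Algorithm 2 has error factor $C/2$.

Let the seed select Algorithm 2 with probability $\delta=\min\{1,2(1-C/\gamma)\}$, and Algorithm 1 otherwise. If $\delta=1$, the error factor is $C/2$. If $\delta<1$, it is at most
$$(1-\delta)\gamma+\delta\gamma/2=C.$$
By Propositions 1 and 3, the expected Lipschitz constant is
$$\lesssim\gamma+\delta\sqrt{n/m}\lesssim\gamma+\sqrt{n/s}\,(1/C-1/\gamma).\qquad∎$$

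## 4 PSD Projection Examples

**Example 1.** The benchmark experiments in [1] include $n=10^4$, $k=2500$ and $l=10$. For these values the factor in their Frobenius bound is about $23.6$, while $\gamma\approx15.1$. By Theorem 1, any method of this rank that is exact on PSD matrices of rank at most $k$ expands some distance by a factor of at least $15.1$. Algorithm 1 has error factor $\gamma$ and expands no distance by more than $\gamma$. The constant in Theorem 2 has not been optimized, and that theorem adds nothing at this size.

**Example 2.** Consider Algorithm 2 of [1], with any number of power iterations and any fixed sketch $\Omega$ of full column rank $k+l$. Let $n\ge2N$, and let $P$ be a uniformly random projector of rank $N$. The range finder returns a basis $Q$ for the range of $P\Omega$, which almost surely has dimension $N-1$. The output is $QQ^\top$, and the error is exactly 1.

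Proposition 2 with $m=N$ and $H\to\infty$ gives
$$2\bar\kappa+1\ge\frac1{32}\Big(1-\frac1{\sqrt N}\Big)\sqrt{\frac nN}.$$
So the sensitivity of this algorithm grows with the dimension, whatever the sketch and however many power iterations are used.

**Example 3.** The growth with $n$ comes from the rotation of eigenvectors. Restrict the inputs to diagonal matrices. In Proposition 4, take $W$ diagonal with independent entries uniform on $[-1,1]$. Two given perturbed diagonal entries lie within $y$ of each other with probability at most $y$, in the scale of $W$. A union bound over at most $D^2$ pairs then replaces Lemma 5, and the rest of the proof is unchanged. Now $\|W\|_\infty\le1$, so every error factor $C>1$ is attained with a Lipschitz constant independent of $n$. Sparse projection onto the nonnegative orthant therefore has no dimension-dependent jump at $\gamma$.

## 5 Conclusion

For methods of rank at most $k+l$, the error factor in [1] can be lowered to $\sqrt{1+k/(l+1)}$ with a dimension-free Lipschitz constant, and no further. The same number is the smallest possible Frobenius Lipschitz constant. For error factors between 1 and this threshold, continuity requires randomization, and the least Frobenius Lipschitz constant has order $\sqrt n$ for fixed $k,l$.

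We have not determined the sharp dependence on $k$ and $l$ when $1<C<\min\{C_0,\gamma\}$, or proved a matching upper bound for $\operatorname{Lip}_\infty$ below the threshold. It also remains open whether the optimal constants can be approached in $O(kn^2)$ operations.

## 6 Appendix

**Lemma 2 (Transport inequality).** *Let $d\ge3$, and let $\nu$ be a probability measure on $SO(d)$ with relative entropy $\mathcal H$ with respect to Haar measure. There is a coupling of a Haar matrix $U$ and $U'\sim\nu$ with*
$$\mathbb E\|U-U'\|_2^2\le\frac{8\mathcal H}{d-2}.$$

*Proof.* On a compact connected manifold with Ricci curvature at least $c>0$, the squared 2-Wasserstein distance to normalized volume is at most $2\mathcal H/c$ [14]. With the Frobenius inner product, $SO(d)$ has Ricci curvature $(d-2)/4$ [15, Ch. 5]. Frobenius distance is at most geodesic distance. ∎

**Lemma 3 (Firm thresholding).** *Let $f_\tau$ be as in (9), and put $K'=K/(K-1)$. For $Z,Z'\in\mathbb S_n$ and $0\le\tau\le\tau'$:*

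*(a)* $\ \|Z_+-f_\tau(Z)\|_2\le t(Z)+\tau\sqrt{\#\{i\le k:\lambda_i(Z)<K'\tau\}}$.

*(b)* $\ \|f_\tau(Z)-f_{\tau'}(Z')\|_2\le K\|Z-Z'\|_2+K(\tau'-\tau)\sqrt{\#\{i:\tau<\lambda_i(Z)<K'\tau'\}}$.

*Proof.* The difference $\max\{x,0\}-f_\tau(x)$ is nonnegative and is at most both $\tau$ and $\max\{x,0\}$. It vanishes for $x\ge K'\tau$. This gives (a).

The difference $f_\tau-f_{\tau'}$ vanishes outside $(\tau,K'\tau')$ and is bounded by $K(\tau'-\tau)$. Since $f_{\tau'}$ is $K$-Lipschitz, the triangle inequality through $f_{\tau'}(Z)$ gives (b). ∎

**Lemma 4.** *Let $0\preceq\Psi\preceq I$, let $w=\|\Psi\|_2$, and let $G\in\mathbb R^{n\times j}$ be standard Gaussian. If $w\ge4(1+\sqrt j)$, then*
$$\Pr[\sigma_{\min}(\Psi G)<w/2]\le e^{-w^2/32}.$$

*Proof.* For a standard Gaussian vector $g$, Gordon's inequality [16] states that
$$\mathbb E\min_{|u|=1}|\Psi Gu|\ge\mathbb E|\Psi g|-\|\Psi\|_\infty\sqrt j.$$
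The variable $|\Psi g|$ has second moment $w^2$ and variance at most 1, so its mean is at least $w-1$. Hence $\mathbb E\sigma_{\min}(\Psi G)\ge3w/4$. The map $G\mapsto\sigma_{\min}(\Psi G)$ is 1-Lipschitz, and Gaussian concentration completes the proof. ∎

Gaussian perturbations are known to separate eigenvalues; see [17] for stronger results. The following estimate is enough here.

**Lemma 5.** *Let $d>k$ and $A\in\mathbb S_d$, and let $W$ be standard Gaussian in $(\mathbb S_d,\|\cdot\|_2)$. Then*
$$\mathbb E\big[(\lambda_k(A+W)-\lambda_{k+1}(A+W))^{-1}\big]\le d^2.$$

*Proof.* The function $\Phi=\lambda_1+\dots+\lambda_k$ is convex and $\sqrt k$-Lipschitz. It is smooth on the open set $\{\lambda_k>\lambda_{k+1}\}$, which has full measure. On that set, second-order eigenvalue perturbation gives
$$\Delta\Phi=\sum_{i\le k<j}(\lambda_i-\lambda_j)^{-1}.$$
By convexity, the distributional Laplacian of $\Phi$ is a nonnegative measure, so it dominates this function. Integrating by parts against the Gaussian density bounds the expectation in the lemma by
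$$\mathbb E\operatorname{Tr}\big(W\,\nabla\Phi(A+W)\big)\le\sqrt k\,\mathbb E\|W\|_2\le d^2.\qquad∎$$
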